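# Gradient Descent with Sparsification Revisited: A short proof of sparse recovery with restricted isometry property

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Khandekar (2009) proved that the iteration

$$x \leftarrow H_s\Big(x+\frac1\gamma\,\Phi^\top(y-\Phi x)\Big),\qquad \gamma=1+\delta_{2s},$$

recovers an $s$-sparse solution of $y=\Phi x$ when $\delta_{2s}<1/3$, with each step multiplying $\|y-\Phi x\|^2$ by at most $2\delta_{2s}/(1-\delta_{2s})$. We prove this theorem in two displayed lines, with the same hypothesis, step length and iteration bound. The proof works directly with the error vector and needs no descent lemma or surrogate function. It also covers noisy measurements. A further use of its main inequality gives a faster rate and convergence for $\delta_{2s}<1/\sqrt5$.

## 1. Introduction

Sparse recovery asks for a vector $x^*\in\mathbb R^n$ with at most $s$ non-zero entries, given a matrix $\Phi\in\mathbb R^{m\times n}$ and the measurements

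$$y=\Phi x^*. \tag{1}$$

One of the cheapest methods alternates a gradient step with deletion of all but the $s$ largest entries. It is called iterative hard thresholding when the step length is one (Blumensath & Davies, 2009), and `GraDeS` when the step length is $1/\gamma<1$ (Garg & Khandekar, 2009).

**RIP and the recovery guarantee.** The restricted isometry property (RIP) is measured by $\delta_k$, the least $\delta\ge0$ such that

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2 \tag{2}$$

whenever $v$ has at most $k$ non-zero entries. The main theorem of Garg and Khandekar says that `GraDeS` converges at an explicit linear rate if $\delta_{2s}<1/3$.

**Approaches to proving convergence.** The closest earlier proofs fall into two families (see Table 1).

*Descent proofs* study the change in $\Psi(x)=\|y-\Phi x\|^2$. They bound $\Psi$ by a quadratic model around the current point, show that thresholding minimizes the model, evaluate the model at $x^*$, and convert back to $\Psi$. Garg and Khandekar do the minimization by following the coordinates that enter and leave the support. Jain et al. (2010) and Blumensath (2011) shorten that step by completing a square. Beck and Teboulle (2011) treat general closed constraint sets. The most compact version we know is an exercise in Chapter 6 of Foucart and Rauhut (2013), cited here from memory. It leaves the model implicit, but still derives an identity for the change in $\Psi$ and a separate estimate for its linear term.

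*Error proofs* use the fact that the gradient step multiplies the error $x^*-x$ by a fixed matrix. Foucart (2012) gives a very short proof of this kind, which Zhao and Luo (2023) sharpen. These proofs bound a cross term between the old and new errors by an operator norm. Three supports enter that bound, so it involves $\delta_{3s}$ and does not yield the theorem of Garg and Khandekar.

*Table 1. What each proof uses besides RIP and the fact that $H_s$ returns a nearest sparse vector.*

| Proof | Further steps | Condition |
|---|---|---|
| Garg & Khandekar (2009) | two expansions of $\Psi$; quadratic model; minimization over three classes of coordinates | $\delta_{2s}<1/3$ |
| Jain et al. (2010), read for vectors | two expansions of $\Psi$; quadratic model; completion of the square | $\delta_{2s}<1/3$ |
| Foucart (2012), unit step | one expanded square; operator norm bound on three supports | $\delta_{3s}<1/2$ |
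| Section 2.1 | two expanded squares with the same cross term | $\delta_{2s}<1/3$ |

**Our results and techniques.** We give an error proof of the full theorem. It opens as Foucart's does, but bounds the cross term by the inequality "$2ab\le a^2+b^2$" for the quadratic form of $I-\Phi^\top\Phi/\gamma$. This requires the form to be non-negative at just one vector, the difference of the two errors. In that difference $x^*$ cancels, so only two supports remain.

The underlying facts are the same three as in the descent proofs: the nearest-point property and the two halves of (2). We use each once. The quadratic form is also familiar, since it is the term added to the objective in the surrogate method of Daubechies et al. (2004). Our simplification is that the three facts combine directly, so the model, its minimization and the expansions of $\Psi$ can all be dropped.

## 2. Algorithm `GraDeS` and its guarantees

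Throughout, $\|\cdot\|$ is the Euclidean norm, $\delta=\delta_{2s}$ and $\Psi(x)=\|y-\Phi x\|^2$. A vector is $s$-sparse if its support $\operatorname{supp}(\cdot)$ has at most $s$ elements.

**Definition 2.1** *The vector $H_s(u)$ keeps $s$ entries of $u$ of largest absolute value, with ties broken arbitrarily, and is zero elsewhere.*

The vector $H_s(u)$ is a nearest $s$-sparse vector to $u$. Indeed, if $z$ is supported in a set $Z$ of size $s$, then $\|u-z\|^2\ge\sum_{i\notin Z}u_i^2\ge\|u-H_s(u)\|^2$.

> **Algorithm 1** `GraDeS`$(\gamma)$ (Garg & Khandekar, 2009).
> Start from $x=0$. As long as $\Psi(x)>\epsilon$, replace $x$ by $H_s\big(x+\frac1\gamma\Phi^\top(y-\Phi x)\big)$.

An iteration costs one product with $\Phi$ and one with $\Phi^\top$. In the bounds below, the count is read as zero if $x=0$ already meets the tolerance, and otherwise as one if $\delta=0$.

**Noiseless recovery.** The main theorem is the following.

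**Theorem 2.1** (Garg & Khandekar, 2009) *Let $y=\Phi x^*$ with $x^*$ $s$-sparse, and let $\delta<1/3$ and $\epsilon>0$. With $\gamma=1+\delta$, Algorithm 1 returns an $s$-sparse $x$ with $\|y-\Phi x\|^2\le\epsilon$ after at most*

$$\left\lceil\frac{\log(\|y\|^2/\epsilon)}{\log\big((1-\delta)/(2\delta)\big)}\right\rceil$$

*iterations.*

Since $(1-\delta)\|x^*-x\|^2\le\Psi(x)$, the choice $\epsilon=2^{-2L}(1-\delta)$ gives their bound for $L$ bits of accuracy.

**Corollary 2.2** *Under the same hypotheses, $\|x^*-x\|\le2^{-L}$ is reached after at most*

$$\left\lceil\frac{\log\big(2^{2L}\|y\|^2/(1-\delta)\big)}{\log\big((1-\delta)/(2\delta)\big)}\right\rceil$$

*iterations.*

**Recovery with noise.** The same argument tolerates measurement errors.

**Theorem 2.3** *Let $y=\Phi x^*+e$ with $x^*$ $s$-sparse and $e\neq0$, and let $\delta<1/3$. There are constants $C,D$, depending only on $\delta$, such that Algorithm 1 with $\gamma=1+\delta$ and $\epsilon=C^2\|e\|^2$ returns an $s$-sparse $x$ with $\|x^*-x\|\le D\|e\|$ after at most*

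$$\left\lceil\frac{\log(\|y\|^2/\|e\|^2)}{\log\big((1-\delta)/(2\delta)\big)}\right\rceil$$

*iterations.*

Garg and Khandekar state this with $4\delta$ in place of $2\delta$. Their count is no smaller than ours, and its denominator is positive only for $\delta<1/5$.

### 2.1. Proof of Theorem 2.1

Let $B=I-\Phi^\top\Phi/\gamma$. By (2), $v^\top Bv\ge0$ for every $2s$-sparse $v$.

Let $x,x'$ be consecutive iterates, with errors $d=x^*-x$ and $d'=x^*-x'$. The update reads $x'=H_s(x^*-Bd)$. Since $x^*$ is $s$-sparse, $x'$ is at least as near to $x^*-Bd$ as $x^*$ is, that is, $\|Bd-d'\|^2\le\|Bd\|^2$. Hence

$$\|d'\|^2\;\le\;2\,d'^\top Bd\;\le\;d'^\top Bd'+d^\top Bd, \tag{3}$$

where the second inequality is $v^\top Bv\ge0$ for the $2s$-sparse vector $v=d-d'=x'-x$. Substitute the definition of $B$ on the right, cancel $\|d'\|^2$, and apply (2) to $d$:

$$\|\Phi d'\|^2\;\le\;\gamma\|d\|^2-\|\Phi d\|^2\;\le\;\Big(\frac{\gamma}{1-\delta}-1\Big)\|\Phi d\|^2. \tag{4}$$

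This says that $\Psi(x')\le\frac{2\delta}{1-\delta}\Psi(x)$. As $\Psi(0)=\|y\|^2$, the theorem follows. ∎

*Remark.* Inequalities (3) and (4) hold for every $\gamma\ge1+\delta$. For $\gamma=4/3$ they give the factor $(1/3+\delta)/(1-\delta)$, which is Garg and Khandekar's guarantee when $\delta$ is unknown.

### 2.2. Proof of Theorem 2.3

Keep the notation above and put $\rho=2\delta/(1-\delta)<1$. The update is now $x'=H_s(x^*-w)$ with $w=Bd-\Phi^\top e/\gamma$, so (3) becomes

$$\|d'\|^2\le2\,d'^\top w\le d'^\top Bd'+d^\top Bd-\tfrac2\gamma\,e^\top\Phi d'.$$

As in (4), this gives $\|\Phi d'\|^2+2e^\top\Phi d'\le\rho\|\Phi d\|^2$. Adding $\|e\|^2$ yields

$$\Psi(x')\le\rho\|\Phi d\|^2+\|e\|^2,$$

which is the one-step bound of Jain et al. (2010).

Let $r_t$ be the value of $\|y-\Phi x\|$ after $t$ iterations. Since $\|\Phi d\|\le\|y-\Phi x\|+\|e\|$, we have $r_{t+1}\le\sqrt\rho\,r_t+(1+\sqrt\rho)\|e\|$. Therefore

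$$r_t\le\rho^{t/2}\|y\|+\frac{1+\sqrt\rho}{1-\sqrt\rho}\,\|e\|.$$

Set $C=2/(1-\sqrt\rho)$. Then $r_t\le C\|e\|$ as soon as $\rho^{t/2}\|y\|\le\|e\|$, so the algorithm stops within the stated number of iterations. Its output satisfies

$$\sqrt{1-\delta}\,\|x^*-x\|\le\|\Phi(x^*-x)\|\le(C+1)\|e\|,$$

and we take $D=(C+1)/\sqrt{1-\delta}$. ∎

## 3. Further Results

Nothing in Section 2 depends on this section. Here we show that the inequality behind (3) also replaces $\delta_{3s}$ by $\delta_{2s}$ in the operator norm bound of the error proofs. We keep $\gamma=1+\delta$ and write $q(v)=v^\top Bv$ and $b=2\delta/(1+\delta)$. By (2), $0\le q(v)\le b\|v\|^2$ for every $2s$-sparse $v$.

**Lemma 3.1** *Let $S,T,T'$ have at most $s$ elements each. If $\operatorname{supp}(v)\subseteq S\cup T$ and $\operatorname{supp}(w)\subseteq S\cup T'$, then $w^\top Bv\le b\|v\|\|w\|$.*

**Proof.** We may assume $\|v\|=\|w\|=1$. Write $v=a+p$ and $w=a'+p'$, where $a,a'$ are supported in $S$ and $p,p'$ outside $S$. All four vectors are $s$-sparse. As in (3), we have $2a'^\top Ba\le q(a)+q(a')$ and $2p'^\top Bp\le q(p)+q(p')$. Thus

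$$\begin{aligned}
2w^\top Bv&\le q(a)+q(a')+q(p)+q(p')+2p'^\top Ba+2a'^\top Bp\\
&=q(a+p')+q(a'+p)\\
&\le b\big(\|a\|^2+\|p'\|^2+\|a'\|^2+\|p\|^2\big)=2b.\qquad∎
\end{aligned}$$

We combine this with a published bound (Zhao & Luo, 2023, Lemma 2.2 of the arXiv version; see also Shen & Li, 2018). For any $u\in\mathbb R^n$ and any $s$-sparse $x^*$,

$$\|x^*-H_s(u)\|\le\frac{1+\sqrt5}{2}\,\|(x^*-u)_U\|,\qquad U=\operatorname{supp}(x^*)\cup\operatorname{supp}(H_s(u)), \tag{5}$$

where the subscript means that entries outside $U$ are set to zero.

**Theorem 3.2** *Let $y=\Phi x^*$ with $x^*$ $s$-sparse. Consecutive iterates of Algorithm 1 with $\gamma=1+\delta$ satisfy*

$$\|x^*-x'\|\le\frac{(1+\sqrt5)\,\delta}{1+\delta}\,\|x^*-x\|.$$

*In particular, the iteration converges linearly to $x^*$ if $\delta<1/\sqrt5\approx0.447$.*

**Proof.** Let $S,T,T'$ be the supports of $x^*,x,x'$, and let $w=(Bd)_{S\cup T'}$. Lemma 3.1 gives $\|w\|^2=w^\top Bd\le b\|w\|\|d\|$, so $\|w\|\le b\|d\|$. Now apply (5) with $u=x^*-Bd$. ∎

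The squared error thus contracts by a factor $O(\delta^2)$ per step, whereas the factor in (4) is of order $\delta$. For comparison, Xie (2023) obtains convergence with unit step for $\delta_{2s}$ up to about $0.3568$. We do not claim that $1/\sqrt5$ is optimal. For the rank-constrained analogue with suitable step lengths, Zhang (2024) reaches $\delta<1/2$ by a longer argument.

## 4. Conclusions

The theorem of Garg and Khandekar follows from two quadratic inequalities that share a cross term, together with one use of the lower isometry bound. The proof in Section 2.1 applies unchanged when $H_s$ is replaced by a nearest-point map onto any closed set containing $0$ and $x^*$, provided (2) holds for differences of its points.

In that generality the constant $1/3$ cannot be raised. Take the set $\{0,x^*\}$ with $x^*\ne0$, and let $\Phi=\sqrt{1-\delta}\,I$ and $\gamma=1+\delta$ with $1/3<\delta<1$. The gradient step from $0$ lands at $\frac{1-\delta}{1+\delta}x^*$, which is rounded back to $0$. Any improvement for this step length must therefore use more of the structure of sparse vectors, as Section 3 does.
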